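# Deep Transfer Learning: Minimax Rates under Wasserstein Shift and Imperfect Task Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax prediction risk in the deep transfer learning model of Jiao, Lin, Luo and Yang (2024). In this model, $n$ multi-domain upstream observations and $m\le n$ downstream observations share a $\beta$-Hölder representation on $[0,1]^d$. The downstream task also contains a function of $d^*$ linear indices, and the two covariate distributions are within Wasserstein distance $\omega$. For Lipschitz functions and $\omega\asymp n^{-1/2}$, the known bound is $\tilde O(m^{-\frac1{2(d^*+3)}}+n^{-\frac1{2(d+2)}})$. For diverse tasks, $d^*\ge1$ and every $\omega$, we show that the minimax rate is
$$m^{-\frac{2}{d^*+2}}+n^{-\frac{2}{d+2}}+\min\Big\{\omega^{\frac d{d+1}}m^{-\frac1{d+1}},\ m^{-\frac2{d+2}}\Big\},$$
with no logarithmic factors. The general result covers every $\beta>0$, any failure of task diversity, and both regression and logistic classification. One ReLU network estimator attains the rate without knowing $d^*$, the shift or the degree of diversity, and without density or overlap conditions. Under complete transfer, the downstream term improves from $m^{-1/2}$ to $(\log m)/m$. We also prove that freezing the representation is suboptimal under shift.

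## 1 Introduction

Transfer learning uses large samples from related tasks to improve prediction on a task with few labels. Its theory should say how much these samples can help, and how quickly the benefit disappears as the tasks move apart.

For parametric models, sharp answers are available in linear regression (Li et al., 2022) and generalized linear models (Tian and Feng, 2023). Nonparametric minimax rates are known under posterior drift (Cai and Pu, 2024) and under several forms of covariate shift. The shift may be described by transfer exponents (Kpotufe and Martinet, 2021), by integrated ball probabilities (Pathak et al., 2022; Zamolodtchikov, 2026), or by proximity to a manifold (Wang et al., 2025). A Wasserstein bound is a different kind of assumption, since it lets the target put mass where the source has none. Standard analyses pay an additive term proportional to the distance (Lee and Raginsky, 2018; Shen et al., 2018).

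With deep networks, the transferred object is usually a representation. Guarantees based on task diversity go back to Tripuraneni et al. (2020) and Du et al. (2021), with fast rates for general classes in Watkins et al. (2023) and Zhang et al. (2024). Jiao et al. (2024) introduced the model studied here, which adds a low-dimensional downstream component and a small Wasserstein shift. Their main end-to-end result, Theorem 3, bounds the downstream excess risk by
$$\tilde O(\eta_n)+O\Big(m^{-\frac{\beta}{2(d^*+1+2\beta)}}\Big),\qquad \eta_n=n^{-\frac{\beta}{2(d+1+\beta)}}\mathbb I_{\beta\le2}+n^{-\frac{\beta}{2d+3\beta}}\mathbb I_{\beta>2}.\tag{1}$$

Later work treats related models. Ge et al. (2025) enlarge an invariant representation with target features. Xu et al. (2025) add a residual network to a given frozen representation, and their rate depends on the Hölder norm of the residual. Chai et al. (2026) obtain minimax fine-tuning rates in a factor model. Ren et al. (2026) prove fast two-stage rates for additive offsets under an overlap condition, without a lower bound. To our knowledge, the following questions have remained open.

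- (i) What is the optimal rate in the model of Jiao et al. (2024)?
- (ii) What do a Wasserstein shift and a lack of task diversity cost when downstream labels are available?
- (iii) Can the optimal rate be reached with a frozen representation?

We answer all three. First, Theorems 2 and 3 give matching upper and lower bounds, apart from a factor $\log m$ in the parametric term under complete transfer. Second, for $\beta\ge1/2$ a shift costs $\omega(m\omega)^{-\frac{2\beta-1}{2\beta+d-1}}$, until this reaches the rate without transfer. Third, Theorem 5 shows that a frozen representation costs order $\omega$, which is polynomially larger when $\beta>1/2$ and $m\omega$ is large. Theorem 4 and Proposition 1 show that (1) can also be improved under the original assumptions and for the original penalized risk.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

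## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|h\|_\infty=\sup_x\|h(x)\|$ and $[k]=\{1,\dots,k\}$. The 1-Wasserstein distance is $\mathcal W_1$, and $\mathcal U_r$ is the uniform law on $[0,1]^r$. Set
$$\alpha=\min\{\beta,1\},\qquad\gamma=\min\{2\beta,1\},\qquad \rho_{N,j}=N^{-\frac{2\beta}{2\beta+j}},\qquad \epsilon=\rho_{n,d}^{1/2}.$$
Throughout, $2\le m\le n$. Unless stated otherwise, constants $C$, $c$ and those hidden in $\lesssim$ depend only on $(d,r,p,\beta,B,\nu)$.

### 2.1 Transfer learning with anchored representations

#### 2.1.1 Setup

Let $\mathcal X=[0,1]^d$. The upstream sample consists of $n$ i.i.d. copies of $(X,Y,S)\in\mathcal X\times\mathbb R\times[p]$ with
$$\mathbb E[Y\mid X,S]=F_S^*h^*(X).$$
Here $h^*:\mathcal X\to\mathbb R^r$ is the representation, and the row vector $F_s^*$ is the head of domain $s$.

An independent downstream sample consists of $m$ i.i.d. copies of $(X_T,Y_T)$ with $X_T\in\mathcal X$. Put
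$$f^*=F_T^*h^*+Q^*,\qquad Q^*(x)=q^*(A^*x),\qquad A^*\in\mathbb R^{d^*\times d},\quad 0\le d^*\le d.$$
The value $d^*=0$ denotes complete transfer, that is, $Q^*=0$. We consider two downstream models.

- In regression, $\mathbb E[Y_T\mid X_T]=f^*(X_T)$ and $\ell(a,y)=(a-y)^2$.
- In classification, $Y_T\mid X_T\sim\mathrm{Ber}(\sigma(f^*(X_T)))$ with $\sigma$ the logistic function, and $\ell(a,y)=\log(1+e^a)-ya$.

Write $\|f\|_T^2=\mathbb Ef(X_T)^2$. The excess prediction risk is
$$\mathcal E(f)=\mathbb E\,\ell(f(X_T),Y_T)-\mathbb E\,\ell(f^*(X_T),Y_T).$$

Jiao et al. (2024) further impose sufficiency, invariance, normalization and independence:
$$X\perp\!\!\!\perp Y\mid h^*(X),\qquad S\perp\!\!\!\perp h^*(X),\qquad h^*(X)\sim\mathcal U_r,\qquad Q^*(X_T)\perp\!\!\!\perp h^*(X_T).\tag{2}$$
Our upper bound on $\mathcal E$ does not need (2). Every distribution in our lower bounds satisfies it.

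#### 2.1.2 Loss for representation learning

Under a shift, upstream data cannot determine $h^*$ everywhere it is needed. We therefore train one network for each coarse guess of $h^*$, which we call an anchor, and let the downstream sample choose among them.

The anchor sets $\mathcal C_k$, the network classes $\mathcal H,\mathcal Q_j$ and the grids $\mathbb F,\mathbb A_j$ are finite and are specified in Section 2.2. Let $k_m=\lceil m^{1/(2\beta+d)}\rceil$. For a resolution $k\in[k_m]$ and an anchor $u\in\mathcal C_k$, let $\mathcal H(k,u)$ consist of those $h\in\mathcal H$ such that, for all $x,x'\in\mathcal X$,
$$\|h-u\|_\infty\le k^{-\beta}+\epsilon,\qquad \|(h-u)(x)-(h-u)(x')\|\le C_0k^{\alpha-\beta}\|x-x'\|^\alpha+2\epsilon.\tag{3}$$
The constant $C_0$ is given by Lemma 1. The set $\mathcal H(k,u)$ is nonempty because $\mathcal H$ contains a network within $\epsilon$ of $u$. For $F=(F_1,\dots,F_p)\in\mathbb F^p$, define
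$$\hat h_{k,u,F}\in\operatorname*{argmin}_{h\in\mathcal H(k,u)}\ \frac1n\sum_{i=1}^n\big(Y_i-F_{S_i}h(X_i)\big)^2.\tag{4}$$

#### 2.1.3 Loss for downstream task

A candidate is a tuple $\xi=(k,u,F,F_T,j,A,q)$, where $(k,u,F)$ is as above, $F_T\in\mathbb F$, $0\le j\le d$, $A\in\mathbb A_j$ and $q\in\mathcal Q_j$. Let $\Pi_{F_T}$ be the orthogonal projection onto the span of $F_T^\top$, and put
$$h_\xi=\Pi_{F_T}\hat h_{k,u,F},\qquad Q_\xi=q(A\,\cdot),\qquad f_\xi=F_Th_\xi+Q_\xi=F_T\hat h_{k,u,F}+Q_\xi .$$
The projection discards the feature directions that the head does not use. The complexity of a candidate is
$$w(\xi)=\log\big(m(d+1)\,|\mathcal C_k|\,|\mathbb F|^{p+1}|\mathbb A_j|\,|\mathcal Q_j|\big),$$
so that $w\ge1$ and $\sum_\xi e^{-w(\xi)}\le1$.

Fix $\kappa,\chi,\zeta\in[0,1]$ and let $J(\xi)=\chi\|F_T\|_1+\zeta\|A\|^2$. With $C_1$ from Lemma 2, we select
$$\hat\xi\in\operatorname*{argmin}_\xi\ \frac1m\sum_{i=1}^m\ell\big(f_\xi(X_{T,i}),Y_{T,i}\big)+\kappa\hat{\mathcal V}[h_\xi,Q_\xi]+\frac12J(\xi)+C_1\frac{w(\xi)}m.\tag{5}$$
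Write $\hat f=f_{\hat\xi}$, $\hat h=h_{\hat\xi}$ and $\hat Q=Q_{\hat\xi}$, and let $\hat F_T$ be the selected head. The penalized risk used by Jiao et al. (2024) is, for $Q=q(A\,\cdot)$,
$$\mathcal L(h,Q,F_T)=\mathbb E\,\ell\big(F_Th(X_T)+Q(X_T),Y_T\big)+\kappa\mathcal V[h(X_T),Q(X_T)]+\chi\|F_T\|_1+\zeta\|A\|^2 .$$

Penalized selection among finite sieves is classical (Barron et al., 1999). The idea of using one sample to restrict the candidates and the other to choose among them appears in Hanneke and Kpotufe (2019). What produces the sharp dependence on $\omega$ here is the increment constraint in (3).

### 2.2 Function classes and measure

**Distance covariance.** For $Z\in\mathbb R^r$ and $Z'\in\mathbb R$, with characteristic functions denoted by $\psi$, the squared distance covariance (Székely et al., 2007) is
$$\mathcal V[Z,Z']=\int\frac{|\psi_{Z,Z'}(t,t')-\psi_Z(t)\psi_{Z'}(t')|^2}{c_rc_1\|t\|^{r+1}|t'|^2}\,dt\,dt',\qquad c_l=\frac{\pi^{(l+1)/2}}{\Gamma((l+1)/2)} .$$
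We write $\hat{\mathcal V}$ for the same functional of the empirical distribution.

**Hölder class.** Let $s_0=\lceil\beta\rceil-1$. The class $\mathcal H^\beta(\Omega,B)$ contains the functions on $\Omega$ whose partial derivatives of order at most $s_0$ are bounded by $B$, and whose derivatives of order $s_0$ are $(\beta-s_0)$-Hölder with constant $B$. On a cube, these functions are $\alpha$-Hölder with constant $C$.

Let $\mathcal C$ be the set of maps $\mathcal X\to\mathbb R^r$ with coordinates in $\mathcal H^\beta(\mathcal X,B)$. By Theorem A, there is a $k^{-\beta}$-net $\mathcal C_k\subset\mathcal C$ for $\|\cdot\|_\infty$ with $\log|\mathcal C_k|\lesssim k^d$.

**Neural networks.** Take an $\epsilon/2$-net of $\mathcal C$ from Theorem A. Replace each element by a ReLU network within distance $\epsilon/2$ (Theorem B), and clip the output coordinates to $[-B,B]$. This gives a class $\mathcal H$ of networks of depth $O(\log n)$ and width $O(n\rho_{n,d})$ with
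$$\sup_{g\in\mathcal C}\min_{h\in\mathcal H}\|h-g\|_\infty\le\epsilon,\qquad \log|\mathcal H|\lesssim n\rho_{n,d}.$$
For $j\in[d]$, the same construction gives a class $\mathcal Q_j$ that approximates $\mathcal H^\beta([-1,1]^j,B)$ within $\rho_{m,j}^{1/2}$ and has $\log|\mathcal Q_j|\lesssim m\rho_{m,j}$. The proofs use only the boundedness, accuracy and cardinality of these classes.

**Grids.** The set $\mathbb F$ is a $1/m$-net of the ball of radius $B$ in $\mathbb R^{1\times r}$, and it contains $0$. The set $\mathbb A_j$ is an $m^{-1/\alpha}$-net of $\{A\in\mathbb R^{j\times d}:A\mathcal X\subset[-1,1]^j\}$. Both nets lie in the bounded sets they cover and have log-cardinality $O(\log m)$. For $j=0$, the sets $\mathbb A_0$ and $\mathcal Q_0$ are singletons and $Q_\xi=0$.

## 3 Main results

### 3.1 Result for upstream training

**Assumption 1** (Regularity conditions).

- (R1) $|Y|\le B$, and $|Y_T|\le B$ in regression.
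- (R2) $h^*\in\mathcal C$, $\|F_T^*\|\le B$, and $\|F_s^*\|\le B$ for all $s\in[p]$.
- (R3) If $d^*\ge1$, then $q^*\in\mathcal H^\beta([-1,1]^{d^*},B)$ and $A^*\mathcal X\subset[-1,1]^{d^*}$.

**Assumption 2** (Transfer conditions). For a constant $\nu\ge1$ and numbers $\omega,\Delta\ge0$:

- (T1) $\mathcal W_1(X,X_T)\le\omega$.
- (T2) Almost surely, for all $v\in\mathbb R^r$,
$$(F_T^*v)^2\le\nu\sum_{s=1}^p\mathbb P(S=s\mid X)\,(F_s^*v)^2+\Delta^2\|v\|^2 .$$

**Remark 1.** Assumption 2 excludes no distribution, since it always holds with $\omega=\sqrt d$ and $\Delta=\|F_T^*\|$. Its role is to measure difficulty. Condition (T2) is a pointwise version of the approximate task diversity of Tripuraneni et al. (2020).

If $F_T^*=\sum_sa_sF_s^*$ and $\mathbb P(S=s\mid X)\ge\pi_0$ for all $s$, then (T2) holds with $\Delta=0$ and $\nu=\max\{1,\|a\|^2/\pi_0\}$. It can also hold with $\Delta=0$ when the domains have disjoint supports, for example when all heads coincide.

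**Theorem 1** (Error of the anchored representations). *Under Assumptions 1 and 2, for each $k\in[k_m]$ there are nonrandom $u\in\mathcal C_k$ and $F\in\mathbb F^p$ such that*
$$\mathbb E\big\|F_T^*(\hat h_{k,u,F}-h^*)\big\|_T^2\lesssim\rho_{n,d}+m^{-2}+k^{-2\beta}\min\big\{1,\ (k\omega)^\gamma+\Delta^2\big\}.$$

**Remark 2.** The error is measured under the downstream distribution, although (4) uses only upstream data. Selecting among the anchors will cost order $k^d/m$. Balancing this against the last term gives the optimal rate.

### 3.2 Results for downstream prediction

Define
$$\mathcal R=n^{-\frac{2\beta}{2\beta+d}}+m^{-\frac{2\beta}{2\beta+d^*}}+\min\bigg\{m^{-\frac{2\beta}{2\beta+d}},\ \frac{(m\omega^\gamma)^{\frac d{2\beta+d-\gamma}}+(m\Delta^2)^{\frac d{2\beta+d}}}m\bigg\},\tag{6}$$
and $\bar{\mathcal R}=\mathcal R+(\log m)/m$. If $d^*\ge1$, then $\bar{\mathcal R}\asymp\mathcal R$.

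**Theorem 2** (Excess risk bound for the downstream task). *Take $\kappa=\chi=\zeta=0$ in (5). Under Assumptions 1 and 2, in both regression and classification,*
$$\mathbb E\,\mathcal E(\hat f)\lesssim\bar{\mathcal R}.$$
*The estimator does not depend on $d^*$, $\omega$, $\Delta$ or $\nu$.*

**Theorem 3** (Minimax lower bound). *Let $r<d$ and $B\ge2$. Fix $d^*$, $\omega$ and $\Delta$, and let $\mathcal P$ be the set of models that satisfy Assumptions 1 and 2 and all four conditions in (2). In both regression and classification,*
$$\inf_{\tilde f}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal E(\tilde f)\gtrsim\mathcal R,$$
*where the infimum is over all estimators based on the two samples.*

**Remark 3.** For $d^*\ge1$, the minimax risk therefore has order $\mathcal R$, uniformly in $n$, $m$, $\omega$ and $\Delta$.

Take $\beta=1$, $d\ge2$, $\Delta=0$ and the shift $\omega\asymp n^{-1/2}$ allowed by Jiao et al. (2024). The rate is then $m^{-2/(d^*+2)}+n^{-2/(d+2)}$, and both exponents are at least four times those in (1). Under complete transfer the bound is $(\log m)/m+n^{-2/(d+2)}$.

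The first two terms of (6) are the classical nonparametric rates. Sums of this type appear, with logarithmic factors and under overlap, in Ren et al. (2026). The term in $\Delta$ has the same form as the small-residual bound of Xu et al. (2025). We know of no earlier occurrence of the term in $\omega$.

**Remark 4.** Let $\beta\ge1/2$, $1\le d^*<d$ and $\Delta=0$. The rate $\rho_{m,d^*}$, which is optimal when $h^*$ is known, is attainable if and only if
$$n\gtrsim m^{\frac{2\beta+d}{2\beta+d^*}}\qquad\text{and}\qquad \omega\lesssim m^{-1+\frac{d^*(2\beta+d-1)}{d(2\beta+d^*)}} .$$
In particular, the shift need not shrink as $n$ grows. At the other extreme, no amount of upstream data improves the worst-case rate once $\omega\gtrsim m^{-1/(2\beta+d)}$ or $\Delta\gtrsim1$.

We next bound the penalized risk to which (1) refers.

**Theorem 4** (Penalized excess risk). *Suppose that Assumptions 1 and 2 hold and $Q^*(X_T)\perp\!\!\!\perp h^*(X_T)$. For all $\kappa,\chi,\zeta\in[0,1]$,*
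$$\mathbb E\big[\mathcal L(\hat h,\hat Q,\hat F_T)-\mathcal L(h^*,Q^*,F_T^*)\big]\lesssim\min\Big\{\bar{\mathcal R}+\frac{\kappa\,\bar{\mathcal R}^{1/2}}{\|F_T^*\|},\ \ \|F_T^*\|^2+\rho_{m,d^*}+\frac{\log m}m\Big\},$$
*where the first entry is omitted if $F_T^*=0$.*

If $\|F_T^*\|\gtrsim1$, the bound is $O(\bar{\mathcal R})$ for $\kappa\le m^{-1/2}$ and $O(\bar{\mathcal R}^{1/2})$ for every $\kappa$.

In place of (T2), Jiao et al. (2024) use their condition (A9). It asks that, for a constant $\nu_0$,
$$\mathbb E\,\mathcal W_1\big(F_T^*h(X_T)\mid Y_T,\ F_T^*h^*(X_T)\mid Y_T\big)\le\nu_0\,\mathcal W_1\big(h(X_T),h^*(X_T)\big)\tag{7}$$
for each network $h$ in their class with $\mathcal W_1(h(X_T),h^*(X_T))=\tilde O(\eta_n)$. This turns out to force a small downstream head.

**Proposition 1.** *Suppose that Assumption 1, (T1) and (2) hold, and let $\|h-(\mathbf 1-h^*)\|_\infty\le\eta$. Then $\mathcal W_1(h(X_T),h^*(X_T))\lesssim\eta+\omega^\alpha$. If this $h$ satisfies (7), then*
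$$\|F_T^*\|^2\lesssim(1+\nu_0)(\eta+\omega^\alpha).$$

**Remark 5.** The proof of (1) approximates $h^*$ by a network within $O(\eta_n)$, using only Hölder smoothness. The same approximation therefore applies to $\mathbf 1-h^*$. The shift condition (A8) of that paper gives $\omega^\alpha=O(\eta_n)$. Its assumptions thus imply $\|F_T^*\|^2=O(\eta_n)$, and hence (T2) with $\Delta^2=O(\eta_n)$.

Consequently, for the squared and logistic losses and under those assumptions alone, Theorem 4 replaces (1) by
$$O\Big(\eta_n+m^{-\frac{2\beta}{2\beta+d^*}}+\frac{\log m}m\Big).$$
Our results also cover downstream heads of constant size, which (A9) excludes for large $n$.

Finally, call an estimator *frozen* if it has the form $\tilde F_T\tilde h+\tilde q(\tilde A\,\cdot)$, where $\tilde h:\mathcal X\to\mathbb R^r$ depends only on the upstream sample, $\tilde A\in\mathbb R^{d^*\times d}$, and $\tilde q$ is locally bounded. The estimator of Jiao et al. (2024) is of this type.

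**Theorem 5** (The cost of freezing).

*(i) Let $r<d$, $d^*<d$, $B\ge2$, $\Delta=0$ and $\omega\le1$. In regression, every frozen estimator has $\sup_{\mathcal P}\mathbb E\,\mathcal E(\tilde f)\gtrsim\omega$, whatever the sample sizes. This remains true if $S$ is required to be uniform and independent of $X$.*

*(ii) Suppose that Assumptions 1 and 2 hold and $\mathbb P(S=s\mid X)\ge\pi_0>0$ for all $s$. Then a frozen two-stage empirical risk minimizer satisfies*
$$\mathbb E\,\mathcal E(\tilde f)\lesssim\rho_{n,d}+\rho_{m,d^*}+\frac{\log m}m+\omega^\gamma+\Delta^2,$$
*with a constant that also depends on $\pi_0$.*

**Remark 6.** Let $\beta\ge1/2$, $\Delta=0$ and $m^{-1}\le\omega\le m^{-1/(2\beta+d)}$, and suppose the upstream domains overlap. The shift then costs the best frozen estimator exactly order $\omega$. This exceeds the shift term in (6) by the factor $(m\omega)^{(2\beta-1)/(2\beta+d-1)}$. Chua et al. (2021) separate frozen from fine-tuned representations when the representation is only approximately shared. Here it is shared exactly, and the covariate shift alone causes the gap.

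## 4 Conclusion

We have identified the minimax rate for deep transfer learning with a shared representation and a low-dimensional downstream component. The rate separates four costs: learning the representation, learning the downstream component, the Wasserstein shift, and the lack of task diversity.

The results are statistical. Our estimator needs $\beta$ and $B$, searches over exponentially many anchors, and differs from the norm-constrained empirical risk minimizer of Jiao et al. (2024). We do not know whether an efficient algorithm attains (6). The factor $\log m$ under complete transfer and the optimal penalized rate for fixed $\kappa>0$ also remain open.

---

# Supplementary Material

Section A proves the upstream result, Section B proves the downstream results, and Section C states the published theorems that we use.

## A Proofs of Section 3.1

### A.1 Interpolation and statistical errors

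The first lemma is a standard inequality of Landau–Kolmogorov type.

**Lemma 1.** *There is a constant $C_0=C_0(d,r,\beta,B)$ with the following property. If $k\ge1$, the coordinates of $g$ lie in $\mathcal H^\beta(\mathcal X,2B)$, and $\|g\|_\infty\le k^{-\beta}$, then*
$$\|g(x)-g(x')\|\le C_0k^{\alpha-\beta}\|x-x'\|^\alpha\qquad\text{for all }x,x'\in\mathcal X.$$

*Proof.* It suffices to treat one coordinate. For $\beta\le1$ the claim is the Hölder condition.

Let $\beta>1$. Fix $x$ and a cube of side $1/k$ in $\mathcal X$ that contains it. On this cube, the Taylor polynomial $P$ of $g$ at $x$ of degree $s_0$ satisfies $|P-g|\lesssim k^{-\beta}$. Hence $|P|\lesssim k^{-\beta}$ there. Rescaling to the unit cube and using the equivalence of norms on polynomials of degree at most $s_0$, we get $\|\nabla g(x)\|=\|\nabla P(x)\|\lesssim k^{1-\beta}$. The claim follows because $\mathcal X$ is convex. ∎

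We record two facts. First, for uniformly bounded $f$ and $f^*$, both losses satisfy
$$|\ell(f(x),y)-\ell(f^*(x),y)|\le C|f(x)-f^*(x)|,\qquad c\|f-f^*\|_T^2\le\mathcal E(f)\le\|f-f^*\|_T^2.\tag{8}$$
For the squared loss, the response is bounded and $\mathcal E(f)=\|f-f^*\|_T^2$. The logistic loss is 1-Lipschitz. Its conditional expectation has derivative zero at $f^*(x)$, and its second derivative $\sigma'$ lies in $[c,1/4]$ on a bounded interval.

Second, distance covariance has a Hilbert space form (see Lyons, 2013). For $z\in\mathbb R^l$, let $\varphi(z)$ be the function $t\mapsto e^{\mathrm it^\top z}-1$, viewed in $L^2(dt/(c_l\|t\|^{l+1}))$. Then $\varphi(0)=0$, and Theorem C and the definition of $\mathcal V$ give
$$\|\varphi(z)-\varphi(z')\|^2=2\|z-z'\|,\qquad \mathcal V[Z,Z']^{1/2}=\big\|\mathbb E[\varphi(Z)\otimes\varphi(Z')]-\mathbb E\varphi(Z)\otimes\mathbb E\varphi(Z')\big\|.\tag{9}$$

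**Lemma 2.** *Consider $N$ i.i.d. observations from a regression or logistic model on any covariate space. Let $(f_\xi,h_\xi,Q_\xi,J(\xi))$ be a finite nonrandom family with weights $w\ge1$ such that $\sum_\xi e^{-w(\xi)}\le1$. Suppose that the response, the true function and all $f_\xi,h_\xi,Q_\xi$ are bounded by $\sqrt r(1+B)^2$. There is a constant $C_1=C_1(r,B)$ such that the minimizer $\hat\xi$ of (5), with $N$ in place of $m$, satisfies*
$$\mathbb E\big[\mathcal E(f_{\hat\xi})+\kappa\mathcal V_{\hat\xi}+J(\hat\xi)\big]\le3\mathcal E(f_\xi)+4\kappa\mathcal V_\xi+J(\xi)+C\frac{w(\xi)}N\qquad\text{for every }\xi.$$
*Here $\mathcal V_\xi$ is the population value of $\mathcal V$ for the pair $(h_\xi,Q_\xi)$.*

Taking $\kappa=0$, $J=0$ and the constant weight $1+\log M$ covers ordinary empirical risk minimization over $M$ functions.

*Proof.* Fix $\xi$. Let $D$ be the excess loss of $f_\xi$ on one observation, and let $\hat{\mathcal E}(f_\xi)$ be its sample mean. By (8), $|D|\le C$ and $\mathbb ED^2\le C\mathcal E(f_\xi)$. Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
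$$|\hat{\mathcal E}(f_\xi)-\mathcal E(f_\xi)|\le\tfrac12\mathcal E(f_\xi)+Ct/N .$$

Next, consider the mean of $N$ i.i.d. Hilbert space vectors of norm at most $b$. Its expected distance from its expectation is at most $b/\sqrt N$. By the bounded differences inequality, the distance is at most $b(1+\sqrt{2t})/\sqrt N$ with probability at least $1-e^{-t}$. Apply this to the three means in (9). With probability at least $1-3e^{-t}$,
$$|\hat{\mathcal V}_\xi^{1/2}-\mathcal V_\xi^{1/2}|\le C\sqrt{(1+t)/N}.$$

Replace $t$ by $w(\xi)+t$ and take a union bound. For a suitable $C_1$, with probability at least $1-5e^{-t}$, every $\xi$ satisfies
$$\tfrac12\big(\mathcal E(f_\xi)+\kappa\mathcal V_\xi\big)-C_1\frac{w(\xi)+t}N\le\hat{\mathcal E}(f_\xi)+\kappa\hat{\mathcal V}_\xi\le\tfrac32\mathcal E(f_\xi)+2\kappa\mathcal V_\xi+C_1\frac{w(\xi)+t}N .$$
Use the left inequality at $\hat\xi$, then the minimality of $\hat\xi$, then the right inequality at $\xi$. This yields
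$$\tfrac12\big(\mathcal E(f_{\hat\xi})+\kappa\mathcal V_{\hat\xi}+J(\hat\xi)\big)\le\tfrac32\mathcal E(f_\xi)+2\kappa\mathcal V_\xi+\tfrac12J(\xi)+2C_1\frac{w(\xi)+t}N .$$
Multiplying by two and integrating the tail bound proves the lemma. ∎

### A.2 Proof of Theorem 1

Choose $u\in\mathcal C_k$ with $\|u-h^*\|_\infty\le k^{-\beta}$, and $F\in\mathbb F^p$ with $\|F_s-F_s^*\|\le1/m$ for all $s$. Put $v=\hat h_{k,u,F}-h^*$. Below, $(X,S)$ and $X_T$ are independent of the data.

*Error under the upstream distribution.* Let $\bar h\in\mathcal H$ satisfy $\|\bar h-h^*\|_\infty\le\epsilon$. Lemma 1, applied to $h^*-u$, shows that $\bar h\in\mathcal H(k,u)$. Apply Lemma 2 to the regression (4), with covariate $(X,S)$ and comparison function $\bar h$:
$$\mathbb E\big(F_S\hat h_{k,u,F}(X)-F_S^*h^*(X)\big)^2\lesssim\epsilon^2+m^{-2}+\frac{1+\log|\mathcal H|}n\lesssim\epsilon^2+m^{-2}.$$
The networks are bounded, so replacing $F_S$ by $F_S^*$ gives
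$$\mathbb E(F_S^*v(X))^2\lesssim\epsilon^2+m^{-2}.\tag{10}$$

*Change of head.* By (3), $\|v\|_\infty\le2k^{-\beta}+\epsilon$. This proves the theorem whenever the minimum in its statement equals one, so we may assume $\Delta\le1$. Apply (T2) to the vector $v(X)$ and use (10):
$$\mathbb E(F_T^*v(X))^2\le\nu\,\mathbb E(F_S^*v(X))^2+\Delta^2\,\mathbb E\|v\|_\infty^2\lesssim\epsilon^2+m^{-2}+\Delta^2k^{-2\beta}.\tag{11}$$

*Change of distribution.* Write $v=(\hat h_{k,u,F}-u)-(h^*-u)$. By (3), Lemma 1 and the bound on $\|v\|_\infty$,
$$\|v(x)-v(x')\|\le\min\big\{4k^{-\beta},\ 2C_0k^{\alpha-\beta}\|x-x'\|^\alpha\big\}+2\epsilon .$$
Since $\gamma\le2\alpha$, we have $\min\{1,t\}^{2\alpha}\le t^\gamma$ for all $t\ge0$. Therefore
$$\|v(x)-v(x')\|^2\lesssim k^{-2\beta}\big(k\|x-x'\|\big)^\gamma+\epsilon^2 .$$
Couple $X$ and $X_T$ so that $\mathbb E\|X-X_T\|\le\omega$. Since $\gamma\le1$, Jensen's inequality gives
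$$\mathbb E\|v(X_T)-v(X)\|^2\lesssim k^{-2\beta}(k\omega)^\gamma+\epsilon^2.\tag{12}$$
Finally, $(F_T^*v(X_T))^2\le2(F_T^*v(X))^2+2B^2\|v(X_T)-v(X)\|^2$. Combining this with (11) and (12) completes the proof. ∎

## B Proofs of Section 3.2

Put
$$K_1=\min\big\{m^{\frac1{2\beta+d}},\ (m\omega^\gamma)^{\frac1{2\beta+d-\gamma}}\big\},\qquad K_2=\min\{m,\ m\Delta^2\}^{\frac1{2\beta+d}} .$$
The third term of (6) lies between $\max\{K_1,K_2\}^d/m$ and $(K_1^d+K_2^d)/m$. Also, $\mathcal R\ge\rho_{m,d^*}\ge1/m$.

### B.1 Proof of Theorem 2

Let $k=\lceil\max\{1,K_1,K_2\}\rceil$. Then $k\le k_m$ and $k^d/m\lesssim\mathcal R$. We claim that
$$k^{-2\beta}\min\{1,\ (k\omega)^\gamma+\Delta^2\}\le2k^d/m .$$
This is clear if $k^{2\beta+d}\ge m$. Otherwise $K_1$ and $K_2$ are both smaller than $m^{1/(2\beta+d)}$. Then $k^{2\beta+d-\gamma}\ge m\omega^\gamma$ and $k^{2\beta+d}\ge m\Delta^2$, and the claim again follows.

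With $(u,F)$ from Theorem 1, we obtain
$$\mathbb E\|F_T^*(\hat h_{k,u,F}-h^*)\|_T^2\lesssim\mathcal R.\tag{13}$$

Let $\bar F_T\in\mathbb F$, $\bar A\in\mathbb A_{d^*}$ and $\bar q\in\mathcal Q_{d^*}$ be nearest to $F_T^*$, $A^*$ and $q^*$. Set $\bar\xi=(k,u,F,\bar F_T,d^*,\bar A,\bar q)$. Since $q^*$ is $\alpha$-Hölder,
$$\|Q_{\bar\xi}-Q^*\|_\infty\le\rho_{m,d^*}^{1/2}+C\|\bar A-A^*\|^\alpha\lesssim\rho_{m,d^*}^{1/2}.\tag{14}$$
Now decompose
$$f_{\bar\xi}-f^*=F_T^*(\hat h_{k,u,F}-h^*)+(\bar F_T-F_T^*)\hat h_{k,u,F}+(Q_{\bar\xi}-Q^*).$$
The middle term is $O(1/m)$ uniformly. By (8), (13), (14) and the cardinality bounds in Section 2.2,
$$\mathbb E\,\mathcal E(f_{\bar\xi})\lesssim\mathcal R,\qquad \frac{w(\bar\xi)}m\lesssim\frac{k^d+\log m}m+\rho_{m,d^*}\lesssim\bar{\mathcal R}.\tag{15}$$
Given the upstream sample, the candidates are nonrandom. Apply Lemma 2 conditionally with $\xi=\bar\xi$, take expectations, and use (15). ∎

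### B.2 Proof of Theorem 3

We use Assouad's method. The hypotheses are built from mirror pairs of bumps, which allows all of (2) to hold exactly.

**Responses.** In every hypothesis, $S$ is uniform and independent of $X$, and all upstream heads are equal. The response $Y$, and $Y_T$ in regression, takes the values $\pm B$ with the prescribed conditional mean. The first two conditions in (2) then hold.

All regression functions and logits below lie in $[-5/4,5/4]$. For values $y,y'$ in this interval, the Kullback–Leibler divergence between the corresponding response laws is at most $(y-y')^2$. For responses $\pm B$, this follows from the chi-square bound, because the probabilities lie in $[3/16,13/16]$. For the logistic model, it follows from $\sigma'\le1/4$.

**Bumps.** Fix an integer $k\ge1$, and let
$$\delta=\frac1{4k},\qquad G=\Big\{\tfrac14+(i-\tfrac12)\delta:\ i\in[2k]\Big\}.$$
Let $\phi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1/8,1/8]$, and zero outside $(-1/4,1/4)$. For $j\in[d]$ and $\tau\in G^j$, set $\phi_\tau(y)=\prod_{i=1}^j\phi((y_i-\tau_i)/\delta)$.

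Let $\iota$ reflect the last coordinate about $1/2$. Let $I_j=\{\tau\in G^j:\tau_j<1/2\}$, so that $|I_j|\ge k^j$. For $\theta\in\{\pm1\}^{I_j}$, define
$$g_\theta=ak^{-\beta}\sum_{\tau\in I_j}\theta_\tau(\phi_\tau-\phi_{\iota\tau}).$$
The bumps have disjoint supports, so derivatives of order $i\le s_0+1$ are bounded by $Cak^{i-\beta}$. Increments of the derivatives of order $s_0$ are thus at most
$$Cak^{s_0-\beta}\min\{1,k\|y-y'\|\}\le Ca\|y-y'\|^{\beta-s_0}.$$
Hence $g_\theta\in\mathcal H^\beta(\mathbb R^j,1)$ for a small constant $a\le1/4$. We regard $g_\theta$ as a function of the last $j$ coordinates of $x\in\mathcal X$.

**Covariates.** Let $z(x)=(x_1,\dots,x_r)^\top$, and let $e_1$ be the first unit vector of $\mathbb R^r$. Let $\mu$ be the uniform law on $(G+[-\delta/8,\delta/8])^d$, which has density $8^d$. Let $\mu'$ be its translate by $\delta/2$ in the last coordinate. For a finite measure $\lambda$ on $[0,1]^r$, define a measure on $\mathcal X$ by
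$$\Lambda[\lambda]=\lambda\otimes\mathrm{Unif}\Big([0,1]^{d-r-1}\times\big([0,\tfrac18]\cup[\tfrac78,1]\big)\Big).$$
The function $g_\theta$ vanishes on the supports of $\mu'$ and $\Lambda[\lambda]$.

On the support of $\mu$ we have $|g_\theta|=ak^{-\beta}$. The map $\iota$ preserves $\mu$, fixes $z$ because $r<d$, and changes the sign of $g_\theta$. So under $\mu$, the sign of $g_\theta$ is uniform and independent of $z$.

Let $\lambda_0$ be the law of $z$ under $\mu$, which is also its law under $\mu'$. Let $\lambda_1$ be the law of $z+g_\theta e_1$ under $\mu$. Then $\lambda_1$ is the average of two fixed translates of $\lambda_0$, so it does not depend on $\theta$. Both laws are supported in $[0,1]^r$ and have density at most $8^d$. Thus $\mathcal U_r-t\lambda_0$ and $\mathcal U_r-t\lambda_1$ are nonnegative measures for $0<t\le8^{-d}$.

**The testing bound.** In families (a)–(d) below, the covariate laws do not depend on $\theta$, and $X_T\sim t\mu+\Lambda[\lambda]$ for some $\lambda$. The downstream function is $f_\theta=f_0+bg_\theta$, with $f_0$ and $b$ fixed. Let $M$ be the number of observations whose law depends on $\theta$. We claim that
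$$Mtb^2\le2k^{2\beta+j}\quad\Longrightarrow\quad\inf_{\tilde f}\max_\theta\mathbb E_\theta\,\mathcal E(\tilde f)\gtrsim tb^2k^{-2\beta}.\tag{16}$$

Let $D_\tau$ be the part of the support of $\mu$ where $\phi_\tau+\phi_{\iota\tau}=1$. These sets are disjoint, and each has downstream probability $t/|I_j|$. Flipping $\theta_\tau$ changes $f_\theta$ by $2abk^{-\beta}$ in absolute value on $D_\tau$, and nowhere else on the support of $X_T$. The upstream law depends on $\theta$ only in family (a), where it has the same covariate law and the same function $f_\theta$.

The divergence between neighbouring hypotheses is therefore at most
$$4a^2Mtb^2k^{-2\beta}/|I_j|\le8a^2\le1/2 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $L$ be the identity in regression and $\sigma$ in classification. For every $f$, we have $\mathcal E(f)\ge\|L(f)-L(f_\theta)\|_T^2$; in classification this is again Pinsker's inequality. If $\theta$ and $\theta'$ differ only at $\tau$, then
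$$\|(L(f)-L(f_\theta))\mathbb I_{D_\tau}\|_T^2+\|(L(f)-L(f_{\theta'}))\mathbb I_{D_\tau}\|_T^2\ge\tfrac12\|L(f_\theta)-L(f_{\theta'})\|_T^2\gtrsim\frac{tb^2k^{-2\beta}}{|I_j|}.$$
Take $f=\tilde f$ and integrate against the minimum of the two data laws, which has mass at least $1/2$. Averaging over $\theta$ and summing over $\tau$ proves (16).

**The families.** Unless stated otherwise, we take
$$j=d,\qquad t=8^{-d},\qquad b=1,\qquad h^*=z+g_\theta e_1,\qquad Q^*=0,\qquad F_s^*=F_T^*=e_1^\top .$$
These choices satisfy Assumption 1, condition (T2) with $\Delta=0$, and the last condition in (2).

*(a) The upstream term.* Let $X$ and $X_T$ both have law $t\mu+\Lambda[\mathcal U_r-t\lambda_1]$. Then $h^*(X)\sim\mathcal U_r$. Take $k=\lceil n^{1/(2\beta+d)}\rceil$. Since $M=n+m\le2n$, (16) gives the lower bound $c\rho_{n,d}$.

*(b) The shift term, when $K_1\ge1$.* Let
$$X\sim t\mu'+\Lambda[\mathcal U_r-t\lambda_0],\qquad X_T\sim t\mu+\Lambda[\mathcal U_r-t\lambda_0].$$
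Then $h^*(X)=z(X)\sim\mathcal U_r$, $M=m$, and $\mathcal W_1(X,X_T)\le t\delta/2\le t/k$.

If $\beta\ge1/2$, take $k=\lfloor K_1\rfloor$ and $t=8^{-d}k^{2\beta+d}/m\le8^{-d}$. Then $t/k\le k^{2\beta+d-1}/m\le\omega$, and (16) gives $ck^d/m\gtrsim K_1^d/m$.

If $\beta<1/2$, keep $t=8^{-d}$ and take $k=\lceil\max\{m^{1/(2\beta+d)},1/\omega\}\rceil$. Then $t/k\le\omega$, and (16) gives $c\min\{\rho_{m,d},\omega^{2\beta}\}=cK_1^d/m$.

*(c) The diversity term, when $K_2\ge1$.* Use the covariate laws of (a) with $k=\lfloor K_2\rfloor$. Set $F_s^*=0$ and $F_T^*=be_1^\top$, where $b^2=k^{2\beta+d}/m\le\min\{1,\Delta^2\}$. Then (T2) holds and $M=m$, so (16) gives $cK_2^d/m$.

*(d) The downstream term, when $d^*\ge1$.* Let $j=d^*$, $k=\lceil m^{1/(2\beta+d^*)}\rceil$ and $h^*=z$. Let $X$ and $X_T$ both have law $t\mu+\Lambda[\mathcal U_r-t\lambda_0]$, so that $h^*(X)\sim\mathcal U_r$.

Fix a smooth $\phi_1:\mathbb R\to[-1,1]$ that equals $1$ on $[0,1/8]$, $0$ on $[1/4,3/4]$ and $-1$ on $[7/8,1]$. Let $A^*$ select the last $j$ coordinates, and put
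$$q^*(y)=g_\theta(y)+ak^{-\beta}\phi_1(y_j).$$
Condition (R3) holds if $a$ is small enough. The law of $X_T$ is invariant under $\iota$. On its support, $|Q^*|=ak^{-\beta}$ and $Q^*\circ\iota=-Q^*$. Hence $Q^*(X_T)$ is independent of $z(X_T)$. Since $M=m$, (16) gives $c\rho_{m,d^*}$.

*(e) The parametric term.* Let $X$ and $X_T$ be uniform on $\mathcal X$, and let $h^*=z$. Compare $F_T^*=e_1^\top$ with $F_T^*=(1-\frac1{2\sqrt m})e_1^\top$. Both models belong to $\mathcal P$. Their divergence is at most $1/4$, and the squared distance between the two functions is $1/(12m)$. The two-point argument used for (16) gives $c/m$.

Family (e) covers the omitted cases $K_1<1$, $K_2<1$ and $d^*=0$. The largest of the five bounds is therefore at least $c\mathcal R$. ∎

### B.3 Proof of Theorem 4

Let $J^*=\chi\|F_T^*\|_1+\zeta\|A^*\|^2$. By independence, $\mathcal V[h^*(X_T),Q^*(X_T)]=0$. The quantity to be bounded is thus
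$$\mathbb E\big[\mathcal E(f_{\hat\xi})+\kappa\mathcal V_{\hat\xi}+J(\hat\xi)\big]-J^*.$$
We apply Lemma 2, conditionally on the upstream sample, with two candidates.

First take a candidate with $k=1$, $F_T=0$ and $(j,A,q)=(d^*,\bar A,\bar q)$. It has $h_\xi=0$, so $\mathcal V_\xi=0$. By (14) and the cardinality bounds,
$$\mathcal E(f_\xi)\lesssim\|F_T^*\|^2+\rho_{m,d^*},\qquad J(\xi)\le J^*+\frac Cm,\qquad\frac{w(\xi)}m\lesssim\rho_{m,d^*}+\frac{\log m}m .$$
This proves the second bound. It also proves the first when $\|F_T^*\|<2/m$.

Now suppose $\|F_T^*\|\ge2/m$, and use $\bar\xi$ from Section B.1. Then $\|\bar F_T\|\ge\|F_T^*\|/2$ and $J(\bar\xi)\le J^*+C/m$. Let $Z=h_{\bar\xi}(X_T)$ and $Z^*=\Pi_{\bar F_T}h^*(X_T)$. Since $Z^*$ is independent of $Q^*(X_T)$, formula (9) and boundedness give
$$\mathcal V_{\bar\xi}^{1/2}\lesssim\mathbb E_{X_T}\|Z-Z^*\|^{1/2}+\|Q_{\bar\xi}-Q^*\|_\infty^{1/2}.$$
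Moreover,
$$\|Z-Z^*\|=\frac{|\bar F_T(\hat h_{k,u,F}-h^*)(X_T)|}{\|\bar F_T\|}\lesssim\frac{|F_T^*(\hat h_{k,u,F}-h^*)(X_T)|+1/m}{\|F_T^*\|}.$$
By Jensen's inequality, (13), (14) and $\|F_T^*\|\le B$, we get $\mathbb E\mathcal V_{\bar\xi}\lesssim\mathcal R^{1/2}/\|F_T^*\|$. Lemma 2 and (15) now give the first bound. ∎

### B.4 Proof of Proposition 1

Under an optimal coupling, $\mathbb E\|h^*(X_T)-h^*(X)\|\lesssim\omega^\alpha$. Both $h^*(X)$ and $\mathbf 1-h^*(X)$ have law $\mathcal U_r$. The triangle inequality for $\mathcal W_1$ gives the first claim.

Let $Z=F_T^*h^*(X_T)$ and $Z'=F_T^*h(X_T)$. By the same coupling and boundedness,
$$\operatorname{Var}(Z)\ge\operatorname{Var}(F_T^*h^*(X))-C\omega^\alpha=\tfrac1{12}\|F_T^*\|^2-C\omega^\alpha .$$
Let $L$ be the link function from Section B.2. Since $Q^*(X_T)$ is independent of $Z$, we have $\mathbb E[Y_T\mid Z]=\bar L(Z)$, where $\bar L(y)=\mathbb EL(y+Q^*(X_T))$. On a bounded interval containing the range of $Z$, we have $\bar L'\ge c$. With $Z_1$ an independent copy of $Z$,
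$$\operatorname{Cov}(Y_T,Z)=\tfrac12\mathbb E\big[(\bar L(Z)-\bar L(Z_1))(Z-Z_1)\big]\ge c\operatorname{Var}(Z).$$
On the other hand, $Z+Z'$ is within $B\eta$ of the constant $F_T^*\mathbf 1$. Since $Y_T$ is bounded,
$$2\operatorname{Cov}(Y_T,Z)\le\operatorname{Cov}(Y_T,Z-Z')+C\eta\le C\,\mathbb E\big|\mathbb E[Z-Z'\mid Y_T]\big|+C\eta .$$
The difference between two means is at most the Wasserstein distance between the two laws. By (7) and the first claim, the right side is at most $C(1+\nu_0)(\eta+\omega^\alpha)$. Combining the three displays proves the second claim. ∎

### B.5 Proof of Theorem 5

*Part (i).* We use the classical fact that a product of directional derivatives annihilates a sum of ridge functions (see Diaconis and Shahshahani, 1984).

Let $D=[1/4,3/4]^d$. Fix nonzero smooth functions $g_1,\dots,g_{r+1}\in\mathcal H^\beta(\mathcal X,1/4)$ with disjoint supports in the interior of $D$. In model $i$, let $h^*=z+g_ie_1$, $Q^*=0$ and $F_s^*=F_T^*=e_1^\top$. Take $S$ and the responses as in Section B.2, and let
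$$X\sim\Lambda[\mathcal U_r],\qquad X_T\sim(1-t)\Lambda[\mathcal U_r]+t\,\mathrm{Unif}(D),\qquad t=\omega/\sqrt d .$$
These $r+1$ models belong to $\mathcal P$ and have the same upstream law. Couple them so that they share the upstream sample, and hence $\tilde h$.

The estimation error in model $i$ has the form
$$R_i(x)=\tilde F_i\tilde h(x)+\tilde q_i(\tilde A_ix)-x_1-g_i(x).$$
We claim that $\sum_i\|R_i\|_{L^2(D)}^2\ge c$ for every realization. We may assume that the sum is finite.

The $r+1$ vectors $\tilde F_i$ lie in an $r$-dimensional space, so there is a unit vector $b\in\mathbb R^{r+1}$ with $\sum_ib_i\tilde F_i=0$. Since $d^*<d$, there are also unit vectors $v_i\in\ker\tilde A_i$. Set
$$g=\sum_ib_ig_i,\qquad\Phi=\partial_{v_1}^2\cdots\partial_{v_{r+1}}^2g .$$
The function $\Phi$ is supported in $D$ and integrates to zero along every line parallel to $v_i$. It is therefore orthogonal to $\tilde q_i(\tilde A_i\,\cdot)$. Two integrations by parts show that it is also orthogonal to $x_1$. Consequently,
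$$\Big|\int_D\Phi\sum_ib_iR_i\Big|=\Big|\int_D\Phi\,g\Big|=\|\partial_{v_1}\cdots\partial_{v_{r+1}}g\|_{L^2(D)}^2 .$$

Every directional derivative of a nonzero, smooth, compactly supported function is again nonzero. The right side is thus a positive continuous function of $(b,v_1,\dots,v_{r+1})$ on a compact set, and so it is bounded below. Since $\|\Phi\|_{L^2(D)}\le C$, the Cauchy–Schwarz inequality proves the claim.

The excess risk in model $i$ is at least $t\|R_i\|_{L^2(D)}^2$. One of the models therefore has expected excess risk at least $ct/(r+1)$, which proves (i).

*Part (ii).* Let $(\tilde F,\tilde h)$ minimize the upstream squared loss over $\mathbb F^p\times\bigcup_{u\in\mathcal C_1}\mathcal H(1,u)$. As in Section A.2, Lemma 2 gives
$$\mathbb E\big(\tilde F_S\tilde h(X)-F_S^*h^*(X)\big)^2\lesssim\epsilon^2+m^{-2}.$$
Freeze $\tilde h$. Minimize the downstream loss over $A\in\mathbb A_{d^*}$, $q\in\mathcal Q_{d^*}$, and heads in a $1/m$-net of the ball of radius $\sqrt{p\nu}B$ with log-cardinality $O(\log m)$.

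By (T2), the linear functional
$$(\sqrt\nu F_1^*v,\dots,\sqrt\nu F_p^*v,\Delta v)\mapsto F_T^*v$$
is well defined and has norm at most one. Representing it as an inner product gives $F_T^*=\sum_sa_sF_s^*+F_0$ with $\|a\|\le\sqrt\nu$ and $\|F_0\|\le\Delta$.

The head $\sum_sa_s\tilde F_s$ has norm at most $\sqrt{p\nu}B$, and its error is
$$g=\sum_sa_s\tilde F_s\tilde h-F_T^*h^*=\sum_sa_s(\tilde F_s\tilde h-F_s^*h^*)-F_0h^* .$$
The Cauchy–Schwarz inequality and the overlap condition give
$$\mathbb Eg(X)^2\lesssim\pi_0^{-1}(\epsilon^2+m^{-2})+\Delta^2 .$$
By (3) with $k=1$, we have $|g(x)-g(x')|^2\lesssim\|x-x'\|^\gamma+\epsilon^2$. Coupling as in (12) yields
$$\mathbb E\|g\|_T^2\lesssim\mathbb Eg(X)^2+\omega^\gamma+\epsilon^2 .$$
Round this head to the net, use (14), and apply Lemma 2 conditionally on the upstream sample. This proves (ii). ∎

## C Theorems cited in the proofs

In Theorems A and B, $\Omega$ is a cube in $\mathbb R^j$, $0<\eta\le1$, and the constants depend on $\Omega$, $\beta$ and $B$.

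**Theorem A** (Kolmogorov and Tikhomirov, 1959). *The class $\mathcal H^\beta(\Omega,B)$ contains an $\eta$-net for the supremum norm whose log-cardinality is at most $C\eta^{-j/\beta}$.*

**Theorem B** (a special case of Schmidt-Hieber, 2020, Theorem 5). *Every function in $\mathcal H^\beta(\Omega,B)$ is within supremum distance $\eta$ of a ReLU network of depth at most $C\log(2/\eta)$ and width at most $C\eta^{-j/\beta}$.*

**Theorem C** (Székely et al., 2007, Lemma 1). *For $z\in\mathbb R^l$,*
$$\int_{\mathbb R^l}\frac{1-\cos(t^\top z)}{c_l\|t\|^{l+1}}\,dt=\|z\| .$$

**Theorem D** (Bernstein and bounded differences inequalities; see Boucheron et al., 2013). *Let $t>0$.*

*(a) If $D_1,\dots,D_N$ are i.i.d. and $|D_i|\le b$, then with probability at least $1-2e^{-t}$,*
$$\Big|\frac1N\sum_{i=1}^ND_i-\mathbb ED_1\Big|\le\sqrt{\frac{2t\,\mathbb ED_1^2}N}+\frac{4bt}{3N}.$$

*(b) Suppose that a function of $N$ independent variables changes by at most $b$ when any one variable is changed. Then it exceeds its expectation by more than $b\sqrt{Nt/2}$ with probability at most $e^{-t}$.*
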